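\documentclass{article}
\usepackage{amssymb,amsfonts,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}

\begin{document}

\title{One bounded input for a band of frequencies: linear control systems on the visual cortex group $SE(2)\times S^1$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the model of the primary visual cortex $V1$ with frequency and phase, each frequency $\omega$ carries a copy of the group $SE(2)\times S^1$. We place a linear control system on each copy and ask whether one bounded scalar input can steer the positions of a whole band of frequencies at once. We assume that each system satisfies the rank condition on $SE(2)$, that its drift rotates the plane at a rate $\lambda(\omega)\neq0$, and that $\lambda/\alpha$ has no critical point, where $\alpha(\omega)$ is the gain of the input on the orientation. For real-analytic $\lambda$ and $\alpha$, we prove that uniform approximate steering is possible if and only if the group velocity $d\lambda/d\alpha$ stays in the control range and is not identically one of its endpoints. In contrast, every compact set of frequencies of measure zero can be steered with arbitrarily small inputs. We determine the control sets in both steerable cases.
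\end{abstract}

\section{Introduction}

Simple cells of the primary visual cortex $V1$ are tuned to a retinal position, an orientation, a spatial frequency and a phase. Citti and Sarti \cite{CS} modelled the first two features by the group $SE(2)$, and Baspinar, Sarti and Citti \cite{BSC} added the other two. Freezing the frequency $\omega$ in the latter model leaves a copy of the solvable group $G=SE(2)\times S^1$. Da Silva, Kizil and Ayala \cite{DKA} put a one-input linear control system on this copy, read the input as a visual stimulus, and study the control sets.

Their analysis treats one frequency at a time. A stimulus, however, reaches all frequency channels together. Suppose then that every channel of a band carries its own system, controllable on $SE(2)$. \emph{Can one bounded input bring all the channels close to independently prescribed positions?}

The answer depends on the size of the control range $[u^-,u^+]$. Let $\lambda(\omega)$ be the rate at which the drift rotates the retinal plane, and let $\alpha(\omega)$ be the gain with which the input turns the orientation. We assume that $\lambda/\alpha$ has no critical point on the band. For analytic $\lambda$ and $\alpha$, Theorem \ref{main} says that the answer is yes exactly when
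$$u^-<\frac{d\lambda}{d\alpha}<u^+\qquad\text{at all but finitely many frequencies.}$$
This threshold cannot be seen in the controllability of finitely many channels, since even compact sets of measure zero can be steered with any control range (Theorem \ref{thin}). It does appear in the control time. If $d\lambda/d\alpha$ leaves $[u^-,u^+]$, then for suitable initial data the time needed for $n$ equally spaced channels grows at least linearly in $n$ (Corollary \ref{time}).

The question belongs to ensemble control. The closest positive results that we know have no such threshold. Ensembles of spins are controllable under any bound on the inputs, by Li and Khaneja \cite{LK} for two inputs and by Robin, Augier, Boscain and Sigalotti \cite{RABS} for one input under a bandwidth restriction. Beauchard, Coron and Rouchon \cite{BCR} treat the Bloch equation and its linearization, obtaining approximate controllability with unbounded inputs. Becker and Bretl \cite{BB} steer ensembles of driftless unicycles, and Zhang and Li \cite{ZL} give classes of ensembles on Lie groups that are controllable as soon as each member is. In our setting there is a drift, the state space is noncompact, and the single input is bounded.

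We borrow several ideas. Writing the final state as a Fourier integral along the path traced by the input is familiar from magnetic resonance \cite{PNM}. Slow changes of the input are the adiabatic method, used for ensembles in \cite{RABS}, and our refocusing step is modelled on Hahn's echo \cite{Hahn}. The threshold resembles the geometric condition for controlling waves from a moving region \cite{LLTT}. Here, however, there is no control amplitude to choose: the equation describes a source of fixed strength, and only its velocity is controlled. Moving this source can resonantly excite channels that have already been steered, and the proof has to avoid this.

Section 2 fixes the systems and the notion of steering. Section 3 reduces them to a scalar equation and develops the elementary motions. Section 4 treats null sets of frequencies, constructs the echoes, and proves the main theorem.

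\section{Set up}

We identify the retinal plane with $\mathbb{C}$ and write $(\theta,v,\phi)\in S^1\times\mathbb{C}\times S^1$ for a point of $G$. Fix a \emph{band} $I\subset\mathbb{R}^+$, that is, a compact interval of positive length, and a control range $\Omega=[u^-,u^+]$ with $u^-<0<u^+$. The channel $\omega\in I$ carries the linear control system
\begin{equation}\label{sys}
\dot\theta=\alpha u,\qquad \dot v=i\lambda v+i(1-e^{i\theta})\xi+ue^{i\theta}\eta,\qquad \dot\phi=\beta u .
\end{equation}
The coefficients $\lambda,\alpha,\beta\in\mathbb{R}$ and $\xi,\eta\in\mathbb{C}$ depend continuously on $\omega$. The input $u(t)\in\Omega$ is common to all channels. Throughout the paper we assume:
\begin{itemize}
\item[(A)] $\lambda$ and $\alpha$ are $C^1$, and none of $\lambda$, $\alpha$, $\kappa:=\xi+i\lambda\eta/\alpha$ vanishes on $I$.
\end{itemize}
In the notation of \cite{DKA}, the drift matrix is $A=\lambda J$, so $\mathrm{tr}A=0$ and $\det A\neq0$. The condition $\alpha\kappa\neq0$ is the Lie algebra rank condition (LARC) on $SE(2)$. These are the conditions for a single channel to be controllable on $SE(2)$, as recalled in \cite[Section 4]{DKA}.

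\begin{remark}\label{larc}
The phase equation in \cite{DKA} has an additional term $a\theta$. It is single valued on $G$ only when $a=0$, so we omit it. The kernel of $\beta\,d\theta-\alpha\,d\phi$ in $\mathfrak g$ then contains the control field, $[\mathfrak g,\mathfrak g]$ and the image of the derivation of the drift. Thus, contrary to the rank lemma of \cite{DKA}, system (\ref{sys}) never satisfies the LARC on $G$. We use no result that depends on that condition. Corollary \ref{finite} gives a controllability criterion on $G$ without it.
\end{remark}

The \emph{phase velocity} and the \emph{group velocity} are
$$p=\frac{\lambda}{\alpha},\qquad g=\frac{\lambda'}{\alpha'},$$
where primes denote $d/d\omega$. Our non-degeneracy hypothesis is that $p$ has no critical point:
\begin{itemize}
\item[(H)] $\lambda'\alpha-\lambda\alpha'\neq0$ on $I$.
\end{itemize}
Under (H), $g:I\to\mathbb{R}\cup\{\infty\}$ is well defined and continuous, and $g\neq p$ everywhere. The hypothesis holds on every band when $\lambda$ and $\alpha$ are nonzero multiples of two different powers of $\omega$.

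Inputs are piecewise continuous, and we write $s(t)=\int_0^tu$. Nothing changes if only piecewise constant inputs are allowed. Indeed, averaging $u$ over short intervals preserves $s(T)$ and, by (\ref{sol}) below, changes the final state arbitrarily little.

For compact $K\subset I$, the states of the channels in $K$ form the space $C(K,G)$ with the uniform topology. We write $C(K)$ for the complex continuous functions and $\|f\|_K=\sup_K|f|$. The angles depend on the input only through $s$. Hence the positive orbit $\mathcal O^+(x)$ of $x=(\theta,v,\phi)\in C(K,G)$ lies in the \emph{leaf}
$$\mathcal L(x)=\{(\theta+\alpha s,\ \tilde v,\ \phi+\beta s):\ s\in\mathbb{R},\ \tilde v\in C(K)\}.$$

\begin{definition}
A compact set $K\subset I$ is \emph{steerable} if $\mathcal O^+(x)$ is dense in $\mathcal L(x)$ for every $x\in C(K,G)$.
\end{definition}

As usual, a \emph{control set} is a maximal set $\mathcal C$ in which every point starts a forward trajectory contained in $\mathcal C$, and such that $\mathcal C\subset\mathrm{cl}\,\mathcal O^+(x)$ for all $x\in\mathcal C$.

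\begin{proposition}\label{sets}
If $K$ is steerable, the control sets in $C(K,G)$ are exactly the closures of the leaves.
\end{proposition}

\begin{proof}
The closure of a leaf is the product of $C(K)$ with a coset of the closed subgroup $\mathrm{cl}\{(\alpha s,\beta s):s\in\mathbb{R}\}$ of $C(K,S^1\times S^1)$. These closures are invariant and partition the state space. By steerability, the one containing $x$ equals $\mathrm{cl}\,\mathcal O^+(x)$, which gives approximate controllability and maximality.
\end{proof}

\section{The normal form and its elementary motions}

\subsection{The normal form}

For $c\in\mathbb{R}$ put $\nu_c=\lambda-c\alpha=\alpha(p-c)$.

\begin{lemma}
The variable $z=\kappa^{-1}e^{-i\theta}\bigl(v+\xi/\lambda+i\eta e^{i\theta}/\alpha\bigr)$ satisfies
\begin{equation}\label{nf}
\dot z=i(\nu_u z-1).
\end{equation}
Consequently, with $\Theta(t)=\lambda t-\alpha s(t)$,
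\begin{equation}\label{sol}
e^{-i\Theta(T)}z(T)=z(0)-i\int_0^Te^{-i\Theta(t)}\,dt .
\end{equation}
\end{lemma}

\begin{proof}
By (\ref{sys}), $y=v+\xi/\lambda+i\eta e^{i\theta}/\alpha$ satisfies $\dot y=i\lambda y-i\kappa e^{i\theta}$. This gives (\ref{nf}), and (\ref{sol}) follows from $\dot\Theta=\nu_u$.
\end{proof}

Two properties of (\ref{nf}) will be used. First, each input acts on $C(K)$ as an isometry. Second, if $z(t)$ is a solution for the input $u(t)$, then $\overline{z(T-t)}$ is a solution for $u(T-t)$.

A value $c$ is \emph{nonresonant} on $K$ if $c\notin p(K)$. By (A), $0$ is nonresonant on $I$. For nonresonant $c$, the real function $1/\nu_c$ is the equilibrium of the constant input $c$, and we define the \emph{defect}
$$D_c(t)=e^{-i\Theta(t)}\bigl(z(t)-1/\nu_c\bigr)\in C(K).$$
Its modulus is the distance to that equilibrium. It does not change while $u\equiv c$.

\subsection{Ramps and modulations}

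\begin{lemma}\label{ramp}
Let $U\subset\Omega$ be a compact interval disjoint from $p(K)$. There is a constant $C$ such that, whenever $u$ varies affinely from $c_0\in U$ to $c_1\in U$ during $[t_0,t_0+R]$,
$$\|D_{c_1}(t_0+R)-D_{c_0}(t_0)\|_K\le C/R .$$
\end{lemma}

\begin{proof}
By (\ref{nf}),
$$\frac{d}{dt}\bigl[D_{u(t)}(t)\bigr]=-\frac{\alpha\dot u}{\nu_u^2}\,e^{-i\Theta}=-\frac{i\alpha\dot u}{\nu_u^{3}}\,\frac{d}{dt}e^{-i\Theta}.$$
Here $\dot u$ is a constant of size at most $|U|/R$, and $\nu_u^{-3}$ is uniformly bounded and monotone in $t$. One integration by parts gives the estimate.
\end{proof}

A \emph{tent} is a ramp from $0$ to $\delta/R$ followed by a ramp back to $0$, each of duration $R$. For fixed $\delta\in\mathbb{R}$ and large $R$, it is admissible, adds $\delta$ to $s$, and changes $D_0$ by $O(1/R)$ uniformly on $I$.

\begin{lemma}\label{reduce}
Suppose that there is a real-valued $z_*\in C(K)$ such that every $z_0\in C(K)$ can be driven arbitrarily close to $z_*$ by (\ref{nf}). Then $K$ is steerable.
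\end{lemma}

\begin{proof}
If an input takes $\bar z_1$ to $z'$, the reversed input takes $\bar z'$ to $z_1$. Since $z_*$ is real and inputs act isometrically, $z_*$ can be driven arbitrarily close to any $z_1$. Hence so can any $z_0$.

Choose one input taking $z_0$ near $1/\lambda$ and another taking $1/\lambda$ near $z_1$. Inserting a long tent between them gives the total input any prescribed integral, at an arbitrarily small cost in accuracy. Finally, for fixed $\theta$ the map $v\mapsto z$ is a homeomorphism of $C(K)$.
\end{proof}

For $\sigma\in C_c^\infty(\mathbb{R},\mathbb{C})$ we write
$$\hat\sigma(\zeta)=\int e^{-i\zeta t}\sigma(t)\,dt,\qquad N(\sigma)=\|(1+\zeta^2)\hat\sigma\|_{L^2}.$$
By Plancherel's theorem and the Cauchy--Schwarz inequality, the real function $\rho=\sigma+\bar\sigma$ satisfies $\|\rho\|_{L^2}\le N(\sigma)$ and $\|\dot\rho\|_\infty\le N(\sigma)$.

\begin{lemma}\label{mod}
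Let $c\in(u^-,u^+)$ be nonresonant on $K$, and put $X=\nu_c(K)\cup(-\nu_c(K))$. Let $\sigma\in C_c^\infty(t_0,t_1)$ satisfy $N(\sigma)\le\mathrm{dist}(c,\partial\Omega)$. Apply the admissible input $u=c+\dot\rho$ on $[t_0,t_1]$, and let $S=ct_0-s(t_0)$. If $H\in C(X)$ vanishes on $-\nu_c(K)$, then
$$\bigl\|D_c(t_1)-D_c(t_0)-\alpha e^{-i\alpha S}H(\nu_c)\bigr\|_K\le 2\|\alpha\|_I\|\hat\sigma-H\|_X+\|\alpha\|_I^2N(\sigma)^2 .$$
\end{lemma}

\begin{proof}
On $[t_0,t_1]$ we have $\Theta=\nu_ct+\alpha S-\alpha\rho$, and $\rho$ vanishes at both ends. Thus (\ref{sol}) gives
$$D_c(t_1)-D_c(t_0)=-ie^{-i\alpha S}\int e^{-i\nu_ct}\bigl(e^{i\alpha\rho(t)}-1\bigr)\,dt .$$
This differs from $\alpha e^{-i\alpha S}\hat\rho(\nu_c)$ by at most $\frac12\alpha^2\|\rho\|_{L^2}^2$. It remains to use $\hat\rho(\zeta)=\hat\sigma(\zeta)+\overline{\hat\sigma(-\zeta)}$.
\end{proof}

We call $S$ the \emph{lag}. Because of the quadratic error, a modulation is useful only when $N(\sigma)$ is small.

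\subsection{Two approximation lemmas}

The first lemma rests on the theorem of F.\ and M.\ Riesz: a finite complex measure on $\mathbb{R}$ whose Fourier transform vanishes on a half-line is absolutely continuous \cite[Chapter 8]{Rudin}.

\begin{lemma}\label{riesz}
Let $X\subset\mathbb{R}$ be compact, and let $h\in C(X)$ vanish outside a set of Lebesgue measure zero. For all $t_0\in\mathbb{R}$ and $\varepsilon>0$ there is $\sigma\in C_c^\infty(t_0,\infty)$ with $N(\sigma)\le\varepsilon$ and $\|\hat\sigma-h\|_X\le\varepsilon$.
\end{lemma}

\begin{proof}
Suppose not. The functions $\hat\sigma|_X$ with $\sigma\in C_c^\infty(t_0,\infty)$ and $N(\sigma)\le\varepsilon$ form a convex balanced set whose closure misses $h$. By the Hahn--Banach theorem there is a complex measure $\mu$ on $X$ such that $\int h\,d\mu\neq0$ and $\sigma\mapsto\int\hat\sigma\,d\mu$ is bounded for the norm $N$. Hence there is $F\in L^2(\mathbb{R})$ with
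$$\int\hat\sigma\,d\mu=\int\hat\sigma\,(1+\zeta^2)F\,d\zeta\qquad\text{for all }\sigma\in C_c^\infty(t_0,\infty).$$
Choose a narrow bump $\chi\in C_c^\infty(0,\infty)$, so that $\hat\chi$ has no zero on $X$. Take $\sigma=\chi(\cdot-t)$ with $t\ge t_0$. It follows that the finite measure $\hat\chi\cdot(\mu-(1+\zeta^2)F\,d\zeta)$ has vanishing Fourier transform on $[t_0,\infty)$. It is therefore absolutely continuous, and so is $\mu$. But then $\int h\,d\mu=0$, a contradiction.
\end{proof}

The second lemma locates in time a function whose Fourier transform oscillates rapidly.

\begin{lemma}\label{chirp}
Let $h\in C_c(\mathbb{R})$. Let $\psi$ be real and $C^1$ near $\mathrm{supp}\,h$, with $\psi'>m$ on $\mathrm{supp}\,h$. Then there are $\sigma_S\in C_c^\infty(mS,\infty)$, for $S\ge1$, such that
$$\sup_{S\ge1}N(\sigma_S)<\infty\qquad\text{and}\qquad\lim_{S\to\infty}\|\hat\sigma_S-he^{-iS\psi}\|_{\mathbb{R}}=0 .$$
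\end{lemma}

\begin{proof}
We may assume $\psi\in C^1_c(\mathbb{R})$. Put $H_S=he^{-iS\psi}$ and choose $\chi\in C_c^\infty(m,\infty)$ equal to $1$ on $\psi'(\mathrm{supp}\,h)$. Let $\sigma_S$ be $\chi(t/S)$ times the inverse Fourier transform of $H_S$. Then
$$\hat\sigma_S(\zeta)=\frac1{2\pi}\int H_S(\zeta-y/S)\,\hat\chi(y)\,dy .$$
Minkowski's inequality bounds $N(\sigma_S)$ by $\pi^{-1}\|(1+\zeta^2)h\|_{L^2}\int(1+y^2)|\hat\chi|\,dy$.

The functions $h$ and $\psi'$ are uniformly continuous. So for each $y$, the difference $H_S(\zeta-y/S)-H_S(\zeta)e^{iy\psi'(\zeta)}$ tends to $0$ uniformly in $\zeta$, and it is bounded by $2\|h\|_{\mathbb{R}}$. By dominated convergence and Fourier inversion, $\hat\sigma_S-H_S\,\chi(\psi')\to0$ uniformly. Since $H_S\,\chi(\psi')=H_S$, the result follows.
\end{proof}

\section{Linear control systems over a band: Control sets and controllability}

\subsection{Null sets of frequencies}

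\begin{theorem}\label{thin}
Assume (A). Let $K\subset I$ be a compact set of Lebesgue measure zero on which $\omega\mapsto(\lambda,\alpha)$ is injective, as is always the case under (H). Then $K$ is steerable for every control range $\Omega$.
\end{theorem}

\begin{proof}
The functions $e^{-i\alpha S}h(\lambda)$, with $S\in\mathbb{R}$ and $h\in C(\lambda(K))$, span a self-adjoint unital algebra that separates the points of $K$. By the Stone--Weierstrass theorem, $-D_0(0)$ is as close as we wish to a finite sum
$$\sum_j\alpha e^{-i\alpha S_j}h_j(\lambda).$$
The sets $\lambda(K)$ and $-\lambda(K)$ are null, because $\lambda$ is $C^1$. They are disjoint, because $\lambda$ has constant sign. Extend each $h_j$ by zero to $-\lambda(K)$.

For each $j$ in turn, use a long tent to make $s=-S_j$. Then apply Lemma \ref{mod} with $c=0$, $H=h_j$ and $\sigma$ given by Lemma \ref{riesz}. This adds the $j$th term to $D_0$, up to an arbitrarily small error. At the end $z$ is arbitrarily close to $1/\lambda$, and Lemma \ref{reduce} applies.
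\end{proof}

Proposition \ref{sets} and Kronecker's theorem now give the following.

\begin{corollary}\label{finite}
Assume (A), and let $\omega_1,\dots,\omega_n$ have distinct pairs $(\lambda,\alpha)$. Then $G^n$ is a control set if and only if the $2n$ numbers $\alpha(\omega_j),\beta(\omega_j)$ are linearly independent over $\mathbb{Q}$. In particular, $G$ is a control set of a single channel if and only if $\beta/\alpha$ is irrational.
\end{corollary}

\subsection{Echoes}\label{echoes}

In this subsection we assume (A), (H), and $u^-<g<u^+$ almost everywhere on $I$. By continuity $g(I)\subset\Omega$, so $\alpha'$ has no zero and $g-p$ has constant sign. The substitution $(u,\alpha)\mapsto(-u,-\alpha)$ preserves (\ref{nf}) and changes the signs of $g$, $p$ and $\Omega$. We may therefore fix $d>0$ such that
\begin{equation}\label{gap}
g\ge p+2d\quad\text{on }I .
\end{equation}
All $c>u^+-2d$ are then nonresonant on $I$. We abbreviate $D=D_{u^+}$ and note that, independently of $t$ and of the input,
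\begin{equation}\label{near}
\|D_c(t)-D(t)\|_I=\|1/\nu_c-1/\nu_{u^+}\|_I\longrightarrow0\quad\text{as }c\to u^+ .
\end{equation}

Extend $\lambda$ and $\alpha$ to $C^1$ functions on $\mathbb{R}$ that are affine on each side of $I$. Define
$$q(\omega,\tilde\omega)=\frac{\lambda(\omega)-\lambda(\tilde\omega)}{\alpha(\omega)-\alpha(\tilde\omega)},\qquad q(\omega,\omega)=g(\omega).$$
The function $q$ is continuous. It is the mean of $g$ between $\omega$ and $\tilde\omega$ with weight $|\alpha'|$. Hence $q<u^+$ if $g(\omega)<u^+$, and also if $\omega,\tilde\omega$ are distinct points of $I$. For distinct points, $\nu_c(\omega)=\nu_c(\tilde\omega)$ holds exactly when $q(\omega,\tilde\omega)=c$. In particular, $\nu_{u^+}$ is injective on $I$.

The first proposition changes the defect on a null set while protecting other channels.

\begin{proposition}\label{patch}
Let $E,L\subset I$ be disjoint compact sets with $E$ null, and let $f\in C(E\cup L)$ vanish on $L$. For every $\varepsilon>0$, any input on $[0,t_0]$ can be prolonged to some $[0,t_1]$ so that
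$$\|D(t_1)-D(t_0)-f\|_{E\cup L}\le\varepsilon .$$
\end{proposition}

\begin{proof}
Put $K=E\cup L$ and $S_c=ct_0-s(t_0)$. The function $\nu_{u^+}$ is injective and of constant sign on $I$. So we can choose $h\in C(\mathbb{R})$ that vanishes near $\nu_{u^+}(L)\cup(-\nu_{u^+}(I))$ and satisfies
$$\alpha e^{-i\alpha S_{u^+}}h(\nu_{u^+})=f\quad\text{on }K .$$
Fix $c<u^+$ so close to $u^+$ that $h$ vanishes on $\nu_c(L)\cup(-\nu_c(I))$, that $\|\alpha e^{-i\alpha S_c}h(\nu_c)-f\|_K\le\varepsilon/4$, and that the norm in (\ref{near}) is at most $\varepsilon/4$.

On $X=\nu_c(K)\cup(-\nu_c(K))$, the function $h$ vanishes outside the null set $\nu_c(E)$. By Lemmas \ref{riesz} and \ref{mod}, a modulation adds $\alpha e^{-i\alpha S_c}h(\nu_c)$ to $D_c$ with error at most $\varepsilon/4$ on $K$. Passing from $D_c$ to $D$ at both ends costs at most $\varepsilon/2$.
\end{proof}

The next proposition is the central step. The input slows down to build up a large lag, speeds up again, and then acts on each channel at the time when that channel refocuses. One such echo can deliver only a small correction. We therefore divide the correction into $n$ equal parts, each delivered with error $O(n^{-2})$.

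\begin{proposition}\label{echo}
Let $u^-\le r<u^+$, and let $K\subset I$ be compact with $p<r$ on $K$. Let $f\in C(I)$ have support in $\{r<g<u^+\}$. For every $\varepsilon>0$, any input on $[0,t_0]$ can be prolonged to some $[0,t_1]$ so that
$$\|D(t_1)-D(t_0)-f\|_K\le\varepsilon .$$
\end{proposition}

\begin{proof}
\emph{Step 1: the signal.} We may assume $f\neq0$. Extend $f/\alpha$ to a function $F\in C_c(\mathbb{R})$ supported in a bounded open set $O$ with $\overline O\subset\{r<g<u^+\}$. The maximum of $q$ on $\overline O\times(I\cup\overline O)$ is less than $u^+$. Fix $c<u^+$ larger than this maximum and than $u^+-d$, and such that the norm in (\ref{near}) is at most $\varepsilon/4$.

Then $r<g<c$ on $\overline O$. Moreover, $\nu_c$ is a $C^1$ diffeomorphism of $O$ onto an open set, and this set is disjoint from $\nu_c(I\setminus O)$. Define $h$ and $\psi$ on $\nu_c(O)$ by
$$h(\nu_c)=F,\qquad\psi(\nu_c)=-\alpha .$$
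Extend $h$ by zero, and multiply it by a continuous cutoff equal to $1$ on $\nu_c(I)$ and to $0$ on $-\nu_c(I)$. For every $S$, the function $H_S=he^{-iS\psi}$ vanishes on $-\nu_c(I)$ and satisfies
\begin{equation}\label{match}
\alpha e^{-i\alpha S}H_S(\nu_c)=f\quad\text{on }I .
\end{equation}
Since $\nu_c'=\alpha'(g-c)$, on $O$ we have
$$\psi'(\nu_c)=\frac1{c-g}>\frac1{c-r}.$$
Fix $m$ with $1/(c-r)<m<\min_{\mathrm{supp}\,h}\psi'$. Let $\sigma_S$ be given by Lemma \ref{chirp}, and put $M=\sup_SN(\sigma_S)$.

\emph{Step 2: one echo.} Let $n$ be a positive integer with $M/n\le\mathrm{dist}(c,\partial\Omega)$. Starting at time $t_0$, ramp from $c$ to $r$ in time $R$, stay at $r$ for a time $\tau$, and ramp back to $c$ in time $R$. The interval $[r,c]$ is disjoint from $p(K)$. By Lemma \ref{ramp}, we can fix $R$ so that this motion changes $D_c$ by at most $n^{-2}$ on $K$, whatever $\tau$ is.

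The motion ends at time $t'=t_0+2R+\tau$ with lag
$$S=ct_0-s(t_0)+(c-r)(R+\tau).$$
As $\tau\to\infty$ we have $S\to\infty$ and $t'/S\to1/(c-r)<m$. Hence, for large $\tau$, the support of $\sigma_S$ lies in $(t',\infty)$ and $\|\hat\sigma_S-H_S\|_{\mathbb{R}}\le1/n$.

Apply Lemma \ref{mod} from time $t'$, with $\sigma=\sigma_S/n$ and $H=H_S/n$. By (\ref{match}), the whole echo adds $f/n$ to $D_c$, with an error on $K$ of at most
$$C'/n^2,\qquad\text{where }C'=1+2\|\alpha\|_I+\|\alpha\|_I^2M^2 .$$

\emph{Step 3: repetition.} The constant $C'$ does not depend on $n$ or on the input used before the echo. Thus $n$ successive echoes, each with its own $\tau$, add $f$ to $D_c$ with error at most $C'/n$. Take $n$ so large that $C'/n\le\varepsilon/2$, and pass from $D_c$ to $D$ at both ends.
\end{proof}

\subsection{The control sets of a band}

We can now state the main result.

\begin{theorem}\label{main}
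Assume (A) and (H).
\begin{itemize}
\item[1.] If $u^-<g<u^+$ almost everywhere on $I$, then $I$ is steerable. The control sets in $C(I,G)$ are then the closures of the leaves.
\item[2.] If $\lambda,\alpha$ are $C^3$ and $g\notin(u^-,u^+)$ throughout some open subinterval, then $I$ is not steerable. More precisely, for every $B>0$ there is an initial state from which $\|v(T)\|_I\ge B$ for all inputs and all $T\ge0$.
\item[3.] If $\lambda,\alpha$ are real-analytic on $I$, then $I$ is steerable if and only if $g(I)\subset[u^-,u^+]$ and $g$ is not identically $u^-$ or $u^+$.
\end{itemize}
\end{theorem}

\begin{proof}
1. We use the normalization and notation of Subsection \ref{echoes}. The channels are treated in order of increasing group velocity. By (\ref{gap}), an echo can then resonate only with channels that have not yet been treated.

Put $K_r=\{\omega\in I:g(\omega)\le r\}$, and let $E^\pm$ be the compact null sets $\{\omega\in I: g(\omega)=u^\pm\}$. Fix $z(0)\in C(I)$. For $r\in\Omega$ consider the assertion
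\begin{itemize}
\item[$(P_r)$] for every $\varepsilon>0$ there is an input, on some $[0,T]$, with $\|D(T)\|_{K_r}<\varepsilon$.
\end{itemize}
Since $K_{u^-}=E^-$, the assertion $(P_{u^-})$ follows from Proposition \ref{patch} with $E=E^-$, $L=\emptyset$ and $f=-D(0)$.

Suppose that $(P_r)$ holds for some $r<u^+$, and let $r'=\min(r+d,u^+)$. Start with an input given by $(P_r)$. Prolong it by Proposition \ref{patch}, with $E=E^+$, $L=K_r$ and $f=-D(T)$ on $E^+$. We reach a time $t_0$ at which
$$|D(t_0)|<2\varepsilon\quad\text{on }K_r\cup E^+ .$$
The compact set $\{|D(t_0)|\ge2\varepsilon\}$ therefore lies in $\{r<g<u^+\}$. Choose a continuous $\chi:I\to[0,1]$ equal to $1$ on the former set and supported in the latter. Then $f=-\chi D(t_0)$ satisfies $\|D(t_0)+f\|_I\le2\varepsilon$.

On $K_{r'}$ we have $p\le r'-2d<r$. So Proposition \ref{echo} applies with $K=K_{r'}$, and it yields a time $t_1$ with $\|D(t_1)\|_{K_{r'}}\le3\varepsilon$. This proves $(P_{r'})$.

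After finitely many steps we obtain $(P_{u^+})$. Since $K_{u^+}=I$, every initial state can be driven arbitrarily close to the real function $1/\nu_{u^+}$. Lemma \ref{reduce} and Proposition \ref{sets} finish this part.

\medskip
2. We shall find a continuous $\varphi\ge0$ on $I$ with $\int\varphi=1$, and a constant $M$, such that
\begin{equation}\label{bound}
\Bigl|\int_0^T\!\!\int_I\varphi\,e^{-i\Theta(t)}\,d\omega\,dt\Bigr|\le M\quad\text{for all inputs and all }T .
\end{equation}
By continuity of $g$, there is a band $I_0\subset I$ on which either $g$ avoids $\Omega$, or $g$ is identically an endpoint of $\Omega$.

In the first case $\nu_c'\neq0$ on $I_0$ for every $c\in\Omega$. Take $\varphi$ smooth and supported in the interior of $I_0$. For $t>0$ we have $\Theta(t)=t\nu_c$ with $c=s(t)/t\in\Omega$. Two integrations by parts in $\omega$ give
\begin{equation}\label{decay}
\Bigl|\int_I\varphi\,e^{-i\Theta(t)}\,d\omega\Bigr|\le\frac{C}{1+t^2},
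\end{equation}
with $C$ independent of the input. This implies (\ref{bound}).

In the second case $g\equiv c\in\{u^-,u^+\}$ on $I_0$. There $\alpha'\neq0$, and $\nu_c$ equals a constant $\nu$, which is nonzero because $p\neq g$. Moreover, $\Theta(t)=\nu t+\alpha S(t)$, where $S(t)=ct-s(t)$ is monotone. Take $\varphi=\varphi_0(\alpha)|\alpha'|$ on $I_0$ and $\varphi=0$ elsewhere, with $\varphi_0$ a smooth probability density supported in the interior of $\alpha(I_0)$. The inner integral in (\ref{bound}) is $e^{-i\nu t}\hat\varphi_0(S(t))$. Integrating by parts in $t$ and using the monotonicity of $S$, we obtain (\ref{bound}) with
$$M=\bigl(2\|\hat\varphi_0\|_\infty+\|\hat\varphi_0'\|_{L^1}\bigr)/|\nu| .$$

Now start from the constant function $z(0)=M+B'$, with $B'>0$. Integrating (\ref{sol}) against $\varphi$ gives $\|z(T)\|_I\ge B'$ for all inputs and all $T$. Since
\begin{equation}\label{vz}
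|v|\ge|\kappa||z|-|\xi/\lambda|-|\eta/\alpha|,
\end{equation}
a large $B'$ gives $\|v(T)\|_I\ge B$. Every leaf contains states with $v=0$, so $I$ is not steerable.

\medskip
3. If $g(I)\not\subset\Omega$, or if $g$ is identically an endpoint, part 2 applies. Otherwise $g$ is analytic and takes the values $u^\pm$ only finitely often, so part 1 applies.
\end{proof}

For example, let $\alpha=\omega$ and $\lambda=\omega^2$ on $I=[\omega_0,\omega_1]$. The band is steerable if and only if $u^+\ge2\omega_1$. If instead $\alpha$ is constant and $\lambda=\omega$, no bounded control range steers any band. If $\lambda$ is constant and $\alpha=\omega$, every control range steers every band.

The threshold also has a finite-dimensional consequence. Write $I=[\omega_0,\omega_0+\ell]$ and $\Gamma_n=\{\omega_0+j\ell/n:0\le j\le n\}$. For $x\in C(I,G)$, let $T_n(x)$ be the infimum of the times in which one input can bring the positions of all channels in $\Gamma_n$ into the unit disc, starting from $x$. Under (A) and (H), it is finite by Theorem \ref{thin}.

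\begin{corollary}\label{time}
Assume (A) and (H). If $u^-<g<u^+$ almost everywhere, then $\sup_nT_n(x)<\infty$ for every $x$. If $\lambda,\alpha$ are $C^3$ and $g(I)\not\subset\Omega$, there are $x$ and $\gamma>0$ such that $T_n(x)\ge\gamma n$ for all large $n$.
\end{corollary}

\begin{proof}
The first assertion follows from part 1 of Theorem \ref{main}. For the second, take $\varphi$ as in (\ref{decay}) and choose $\gamma>0$ with $\gamma|\nu_c'|\le\pi/\ell$ on $I$ for all $c\in\Omega$. Poisson summation gives
$$\Bigl|\frac\ell n\sum_{\omega\in\Gamma_n}\varphi\,e^{-i\Theta(t)}\Bigr|\le\sum_{k\in\mathbb{Z}}\Bigl|\int_I\varphi\,e^{-i(\Theta(t)+2\pi kn\omega/\ell)}\,d\omega\Bigr| .$$
Let $t\le\gamma n$ and $k\neq0$. The phase has first derivative at least $\pi|k|n/\ell$ in modulus, and its second and third derivatives are $O(n)$. Two integrations by parts bound the $k$th term by $C(kn)^{-2}$.

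Together with (\ref{decay}), this bounds the integral of the left-hand side over $[0,\gamma n]$ independently of $n$ and of the input. The weights $\ell\varphi(\omega)/n$ have total mass tending to $1$. Take $z(0)$ to be a sufficiently large constant, and sum (\ref{sol}) against these weights. By (\ref{vz}), $\|v(T)\|_{\Gamma_n}>1$ for all $T\le\gamma n$ and all large $n$.
\end{proof}

\begin{remark}
Two cases are not covered by Theorem \ref{main}. One is a band containing a critical point of $p$, where the ordering based on (\ref{gap}) is unavailable. The other arises only for non-analytic data: $g(I)\subset\Omega$, and the set where $g=u^\pm$ is nowhere dense but has positive measure.
\end{remark}

We close with an interpretation of the threshold. The variable $y=e^{i\alpha s}z$ satisfies $\dot y=i\lambda y-ie^{i\alpha s}$. This is the equation for the mode of wave number $\alpha$ in a medium with dispersion relation $\lambda(\alpha)$, excited by a point source at $s(t)$. Waves in that medium travel at the velocity $g$, and the source travels at the velocity $u$. To erase an arbitrary pattern, the source must be able both to overtake each wave and to fall behind it. In the cortical model, therefore, a stimulus of limited strength can steer a whole band only if the intrinsic rotation does not vary too quickly across the band in comparison with the orientation gain.

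\end{document}
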